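\documentclass[12pt,twoside]{article}
\usepackage{amsfonts,amsmath,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\sloppy

\begin{center}
{\large \textbf{Weak optimal controls for stochastic evolution equations with signal-dependent noise and quadratic control cost}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a semilinear stochastic evolution equation in which each input acts in a fixed direction and carries its own independent noise, proportional to the input. The control cost is quadratic and the state costs need not be convex, so neither the coercivity nor the convexity hypothesis of the classical existence theorems holds. We prove that an optimal control nevertheless exists in the weak formulation if each noise acts in the direction of its input. The coefficients are assumed to have Lipschitz derivatives and standard growth. In infinite dimensions we also assume a quasi-contraction semigroup, data compatible with the domain of its generator, and a control operator that is compact into this domain. Every component of every optimal control lies almost surely in $L^p(0,T)$ for all $p<3$. In finite dimensions the condition on the directions is also necessary for existence to hold for all costs. An explicit scalar example shows that the exponent $3$ is sharp and that an optimal control adapted to the driving noise need not exist.
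\end{abstract}

{\bf MSC 2020:} 49J55, 49N60, 60H15, 93E20. \\

{\bf Keywords:} Stochastic evolution equation, existence of optimal controls, control-dependent diffusion, maximum principle, time change, higher integrability.

\section{Introduction}\label{sec1}
Consider the following controlled stochastic evolution equation (SEE) on a separable Hilbert space $H$:
\begin{equation}\label{see}
\left\{\begin{array}{l}
dX(t)=\big(AX(t)+b(X(t))+B\nu(t)\big)dt+\sigma(X(t))\,dW(t)\\[1mm]
\hspace{5cm}+\sum_i \nu_i(t)\,d_i\,dw_i(t),\quad t\in(0,T],\\[1mm]
X(0)=x_0,
\end{array}\right.
\end{equation}
together with the cost functional
\begin{equation}\label{cost}
J(\nu)=\E\Big[\int_0^T\big(|\nu(t)|^2+\ell(X(t))\big)dt+\phi(X(T))\Big].
\end{equation}
Here $\nu_i$ are the coordinates of the control in an orthonormal basis $(e_i)$, the $d_i$ are vectors in $H$, and $W,w_1,w_2,\dots$ are independent Wiener processes. The control is unconstrained, and $\ell$ and $\phi$ need not be convex. Our question is whether $J$ attains its infimum.

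The main case is $d_i=\kappa_iBe_i$ with real $\kappa_i$. An actuator that is asked for $\nu_i\,dt$ then delivers $\nu_i(dt+\kappa_i\,dw_i)$. This is the signal-dependent noise used in models of motor control; see \cite{HW} and \cite{To}.

Necessary conditions for SEEs with a control in the diffusion term were obtained by Al-Hussein \cite{AH} for convex control sets, and by Du and Meng \cite{DM} and L\"u and Zhang \cite{LZ} for general ones. These results take an optimal control as given. In \cite[Example~3.3]{AH} the maximum principle is applied to a linear system with controlled noise, cost $|\nu|^2$ and a general terminal cost, and the resulting candidate is stated to be optimal. Without convexity this does not follow from the necessary conditions, and it is not clear that there is any optimal control to be found. That example is our starting point.

There are two classical routes to existence. For linear systems with convex costs one uses weak lower semicontinuity; see \cite[Chapter~2]{YZ}. Otherwise one lets the probability space vary and uses compactness of laws, as in \cite{EK}, \cite{HL}, \cite{La} and, in Hilbert space, \cite{GS}. The second route needs two hypotheses. The control set must be compact, or the cost must grow faster in $\nu$ than the covariance of the noise. To obtain an ordinary rather than a relaxed control, the set of attainable drifts, covariances and costs must also be convex. Both hypotheses fail for (\ref{see})--(\ref{cost}). Cost and covariance are both quadratic, so at bounded cost a fixed amount of variance can be spent in an arbitrarily short time. Moreover the pairs $(\nu_i,\kappa_i^2\nu_i^2)$ of drift and variance form a parabola. In noncoercive problems one usually enlarges the class of controls to allow singular ones, as in \cite{DuM}.

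We show that no such enlargement is needed when $d_i=\kappa_iBe_i$. Under the regularity and growth assumptions of Section~\ref{sec2}, an ordinary optimal control exists on some probability space, and the components of every optimal control are almost surely in $L^p(0,T)$ for all $p<3$ (Theorem~\ref{main}). To our knowledge this is new even for $H=\R$. For a finite-dimensional system the condition $d_i\in\R Be_i$ is exactly what is needed for existence to hold for all costs (Theorem~\ref{converse}). Example~\ref{ex} shows that $3$ is sharp. It belongs to the class of \cite[Example~3.3]{AH} and has no optimal control adapted to the noise, so the weak formulation cannot be avoided. We do not treat correlated input noises or state-dependent input directions.

The proof derives estimates from optimality. A variation of the clock shows that a certain energy is a martingale. This bounds the product of $\nu_i$ with the corresponding component $\eta_i$ of the adjoint process, so $\nu_i$ is large only where $\eta_i$ is small. By the maximum principle, $\nu_i^2\,dt$ is there dominated by the quadratic variation of $\eta_i$. Finally, a semimartingale accumulates little quadratic variation near a single level.

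Several ingredients have precedents. Conservation of energy was used for regularity in the deterministic calculus of variations by Clarke and Vinter \cite{CV}, and for existence without coercivity by Clarke \cite{Cl}, whose scheme of truncating the control and estimating uniformly we follow. Conserved quantities appear as martingales in Thieullen and Zambrini \cite{TZ}. Lemma~\ref{lem:first} uses the convex variation of \cite{AH}. Lemma~\ref{lem:flip} is a crude form of a known inequality between the first and second adjoint processes; see \cite[Chapter~5]{YZ} and \cite{SW}.

The problem is formulated in Section~\ref{sec2}. The results and the example are in Section~\ref{sec3}, and the theorems are proved in Section~\ref{sec4}.

\section{Statement of the problem}\label{sec2}
Let $H$, $K$ and $\mathcal O$ be real separable Hilbert spaces. Let $(e_i)_{i\in I}$ be an orthonormal basis of $\mathcal O$, where $I=\{1,\dots,m\}$ or $I=\mathbb N$. We write $L_2(K,H)$ for the Hilbert--Schmidt operators, with norm $\|\cdot\|_2$ and inner product $\la\cdot,\cdot\ra_2$. Let $B\in L(\mathcal O,H)$ and put $g_i=Be_i$. The operator $A$ generates a $C_0$-semigroup $S(t)$ on $H$, and $H_1$ denotes $\mathcal D(A)$ with the norm $|x|_1=(|x|^2+|Ax|^2)^{1/2}$. We use the following assumptions, in which $k$ is a constant.
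\begin{itemize}
\item[(i)] $\|S(t)\|\le e^{kt}$. The maps $b:H\to H$ and $\sigma:H\to L_2(K,H)$ are Fr\'echet differentiable, with bounded and Lipschitz derivatives.
\item[(ii)] $\ell,\phi:H\to\R$ are Fr\'echet differentiable with Lipschitz derivatives, and both are bounded below by $-k(1+|x|)$.
\item[(iii)] $x_0\in H_1$, and $B$ is compact from $\mathcal O$ into $H_1$. For $x\in H_1$ we have $b(x)\in H_1$ and $\sigma(x)\in L_2(K,H_1)$, with norms at most $k(1+|x|_1)$.
\item[(iv)] $d_i=\kappa_ig_i$ for every $i\in I$, where $\kappa_i\in\R$ and $\sup_i|\kappa_i|<\infty$.
\end{itemize}
If $\dim H<\infty$, then (iii) follows from (i).

A \emph{basis} is a filtered probability space $(\Omega,\F,(\F_t),\PP)$ satisfying the usual conditions, together with an $(\F_t)$-cylindrical Wiener process $(W,(w_i)_{i\in I})$ on $K\oplus\mathcal O$. For a Hilbert space $E$, let $L^2_\F(0,T;E)$ be the space of progressively measurable processes with $\|f\|^2=\E\int_0^T|f|_E^2\,dt<\infty$. We write $\E_t=\E[\,\cdot\,|\F_t]$. For processes, ``a.e.'' refers to $dt\otimes d\PP$.

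A \emph{weak control} is a basis together with a process $\nu\in L^2_\F(0,T;\mathcal O)$. It is a \emph{strong control} if $(\F_t)$ is the completed natural filtration of $(W,(w_i))$. Strong controls are the ones considered in \cite{AH}. We put
\[
J^*=\inf\{J(\nu):\ \nu\text{ is a strong control}\}.
\]
A weak control is \emph{optimal} if it minimizes $J$ among all weak controls.

We record the standard well-posedness result.
\begin{theorem}\label{wp}
Assume (i), (iii) and (iv). For every weak control, (\ref{see}) has a unique mild solution. It has continuous paths in $H_1$, satisfies (\ref{see}) as an It\^o equation in $H$, and
\begin{equation}\label{apriori}
\E\sup_{t\le T}|X(t)|_1^2\le C(1+\|\nu\|^2).
\end{equation}
\end{theorem}
This follows from Picard iteration in $H$ and the maximal inequality for stochastic convolutions with a quasi-contraction semigroup; see \cite[Chapters~6 and~7]{DZ}. Indeed, $S$ is also a quasi-contraction semigroup on $H_1$. By (iii) the iterates satisfy (\ref{apriori}) uniformly, and the bound passes to the limit by lower semicontinuity. The mild formula then holds in $H_1$, which gives the remaining assertions.

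\section{Existence and regularity of optimal controls}\label{sec3}
Since the filtration is arbitrary, we define the adjoint processes by duality, as in \cite{LZ}. Fix a control with state $X$. Let $f$, $\Gamma$ and $\gamma=(\gamma_i)$ be square integrable progressive processes with values in $H$, $L_2(K,H)$ and the Hilbert sum $\bigoplus_{i\in I}H$. Let $p$ be the mild solution of
\begin{equation}\label{lin}
dp=\big(Ap+b_x(X)p+f\big)dt+\big(\sigma_x(X)p+\Gamma\big)dW+\sum_i\gamma_i\,dw_i,\qquad p(0)=0.
\end{equation}
We have $\sup_t\E|p(t)|^2\le C\|(f,\Gamma,\gamma)\|^2$. By the Riesz theorem there is a unique triple $(Y,Z,z)$ in the same space as $(f,\Gamma,\gamma)$ such that, for all $(f,\Gamma,\gamma)$,
\begin{multline}\label{dual}
\E\Big[\int_0^T\ell_x(X)p\,dt+\phi_x(X(T))p(T)\Big]\\
=\E\int_0^T\Big(\la Y,f\ra+\la Z,\Gamma\ra_2+\sum_i\la z_i,\gamma_i\ra\Big)dt.
\end{multline}
Moreover $\|(Y,Z,z)\|^2\le C(1+\E\sup_t|X(t)|^2)$. For a strong control this triple is the solution of the usual adjoint backward equation.

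Our main result is as follows.
\begin{theorem}\label{main}
Assume (i)--(iv).
\begin{itemize}
\item[(a)] There is an optimal weak control, and its cost equals $J^*$.
\item[(b)] For every optimal weak control $\nu$ there is an almost surely finite random variable $\Xi$ such that
\begin{equation}\label{product}
\sum_{i\in I}|\nu_i(t)|\,|\la g_i,Y(t)\ra|\le\Xi\qquad\text{a.e.}
\end{equation}
Moreover, for every $i\in I$ and $0<q<3$,
\begin{equation}\label{Lq}
\int_0^T|\nu_i(t)|^q\,dt<\infty\qquad\text{almost surely.}
\end{equation}
\end{itemize}
\end{theorem}
By (a), a strong control that attains $J^*$ is an optimal weak control, so (b) applies to it as well.

In finite dimensions, condition (iv) characterizes the systems for which existence always holds.
\begin{theorem}\label{converse}
Let $H=\R^n$ and $I=\{1,\dots,m\}$, and assume (i). Fix $T>0$, $x_0\in\R^n$ and arbitrary $d_1,\dots,d_m\in\R^n$. The following are equivalent.
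\begin{itemize}
\item[(a)] $d_i\in\R g_i$ for every $i$.
\item[(b)] For all weights $c_1,\dots,c_m>0$ and all $\ell,\phi$ satisfying (ii), the functional (\ref{cost}) with $\sum_ic_i\nu_i^2$ in place of $|\nu|^2$ has an optimal weak control.
\end{itemize}
If (a) fails, then (b) fails for some compactly supported $\ell$ and $\phi$.
\end{theorem}

The next example shows that in Theorem~\ref{main} one can neither take $q=3$ nor replace ``weak'' by ``strong''. The second obstruction is the one behind Tanaka's equation. For an earlier control problem with an obstruction of this type, see \cite{BKR}.

\begin{example}\label{ex}
\upshape
Let $H=\mathcal O=\R$ and $K=\{0\}$, and consider
\[
dX=\nu\,(dt+dw),\qquad J(\nu)=\E\Big[\int_0^T\nu^2\,dt+\phi(X(T))\Big],\qquad\phi(x)=-2\log\cosh x.
\]
Assumptions (i)--(iv) hold. We claim that for every $x_0\in\R$ and $T>0$ no strong control attains $J^*$, and that every optimal weak control has $\int_0^T|\nu|^3dt=\infty$ with positive probability.

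Since $\phi'=-2\tanh$ and $1+\phi''/2=\tanh^2$, It\^o's formula gives
\begin{equation}\label{square}
J(\nu)=\phi(x_0)-T+\E\int_0^T(\nu\tanh X-1)^2\,dt.
\end{equation}
We first construct a weak control with $\nu\tanh X=1$ a.e. Let $y$ be a Brownian motion started at $x_0$ under a measure $\mathbb Q$. The process $a(s)=\int_0^s\tanh^2y(r)\,dr$ increases strictly to infinity. Let $c$ be its inverse, and put
\[
X(t)=y(c(t)),\qquad\widehat w(t)=\int_0^{c(t)}\tanh y\,dy,\qquad\nu=\one_{\{X\ne0\}}\coth X.
\]
In the time-changed filtration $\widehat w$ is a Brownian motion, $X\ne0$ a.e., $dX=\nu\,d\widehat w$, and $\int_0^T\nu^2dt=c(T)$. For $\varsigma=c(T)\wedge j$, It\^o's formula gives
\[
\varsigma=a(\varsigma)+2\log\cosh y(\varsigma)-2\log\cosh x_0-2\int_0^\varsigma\tanh y\,dy.
\]
Hence $\|\varsigma\|_{L^2}\le T+2\|\varsigma\|_{L^2}^{1/2}+2\sqrt T$, and letting $j\to\infty$ shows that $c(T)\in L^2(\mathbb Q)$. Under $d\PP=\exp(\widehat w(T)-T/2)\,d\mathbb Q$ the process $w(t)=\widehat w(t)-t$ is a Brownian motion, and $\nu$ is square integrable by the Cauchy--Schwarz inequality. By (\ref{square}), a weak control is therefore optimal if and only if $\nu\tanh X=1$ a.e.

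Now take any optimal weak control. Change the measure so that $\widehat w(t)=w(t)+t$ is a Brownian motion. By the Dambis--Dubins--Schwarz theorem, $X=y(\la X\ra)$ for a Brownian motion $y$ on an extension of the space. The identity $\nu\tanh X=1$ gives $a(\la X\ra_t)=t$ and $d\widehat w=\tanh X\,dX$. Thus $(X,w)$ has the law constructed above.

Let $\varrho$ be the first zero of $X$. Since $a(s)\le s$, the event $\{\varrho<T\}$ has positive probability. On this event
\[
\int_0^T|\nu|^3dt=\int_0^{c(T)}|\coth y(s)|\,ds=\infty,
\]
because the local time of $y$ at time $c(T)$ is continuous in the level and positive at $0$.

Finally, reflect $y$ after its first zero. This preserves the law of $y$ and leaves $a$, $c$ and $\widehat w$ unchanged. It replaces $X$ by the process $X^\flat$ equal to $X$ before $\varrho$ and to $-X$ afterwards. So $(X,w)$ and $(X^\flat,w)$ have the same law. If $X$ were a measurable function of $w$, we would have $X=X^\flat$, that is, $X=0$ on $[\varrho,T]$. This contradicts $\nu\tanh X=1$.
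\end{example}

\begin{remark}
\upshape
(1) If $b=0$, $\sigma=0$ and $\ell=0$, as in \cite[Example~3.3]{AH}, the requirement $x_0\in H_1$ can be dropped: replace $x_0$ by $0$ and $\phi$ by $\phi(S(T)x_0+\cdot\,)$.

(2) A nonlinear example is the sine-Gordon equation on $(0,1)$. Take $H=H^1_0\times L^2$, $A(u,v)=(v,u'')$, $b(u,v)=(0,-\sin u)$, $\sigma=0$ and $x_0\in\mathcal D(A)$. Assumptions (i), (iii) and (iv) hold for finitely many actuators $g_i\in\{0\}\times H^1_0$ and arbitrary $\kappa_i$.
\end{remark}

\section{Proofs}\label{sec4}
We assume (i)--(iv) until the end of the proof of Theorem~\ref{main}. Constants $C$ depend only on the data of the problem, unless stated otherwise.

A \emph{relaxed control} is a basis together with $\alpha,\beta\in L^2_\F(0,T;\mathcal O)$ such that $|\alpha_i|\le\beta_i$ for all $i$. Its state and cost are defined by $X(0)=x_0$ and
\begin{gather}
dX=\big(AX+b(X)+B\alpha\big)dt+\sigma(X)\,dW+\sum_i\kappa_i\beta_ig_i\,dw_i,\label{rel}\\
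J(\alpha,\beta)=\|\beta\|^2+\mathcal K(X),\qquad\mathcal K(X)=\E\Big[\int_0^T\ell(X)\,dt+\phi(X(T))\Big].\nonumber
\end{gather}
Theorem~\ref{wp} and the definition of $(Y,Z,z)$ apply without change.

A weak control $\nu$ gives a relaxed control with $\alpha=\nu$ and $\beta_i=|\nu_i|$, once $w_i$ is replaced by $\int\mathrm{sgn}(\nu_i)\,dw_i$, where $\mathrm{sgn}\,0=1$. The state, the cost and $Y$ are unchanged. In the same way, a relaxed control with $|\alpha_i|=\beta_i$ a.e.\ for all $i$ gives a weak control with the same cost.

For $N\in\mathbb N\cup\{\infty\}$ let $\mathcal R_N$ be the class of relaxed controls with $\beta_i\le N$ for all $i$. Let $J_N$ be the infimum of the cost over $\mathcal R_N$. By (ii) and (\ref{apriori}),
\begin{equation}\label{coer}
J(\alpha,\beta)\ge\tfrac12\|\beta\|^2-C.
\end{equation}
On a fixed basis the cost is continuous in $(\alpha,\beta)$ for the $L^2$ norm. Truncating the coordinates therefore shows that $J_N\to J_\infty$ as $N\to\infty$.

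The first lemma identifies the estimate that is needed for compactness.
\begin{lemma}\label{lem:closure}
Let $(\alpha^n,\beta^n)\in\mathcal R_N$, on possibly different bases, satisfy $\sup_n\|\beta^n\|<\infty$. Suppose that for all $i\in I$ and $\varepsilon>0$,
\begin{equation}\label{ui}
\lim_{R\to\infty}\sup_n\PP\Big(\int_0^T(\beta_i^n)^2\one_{\{\beta^n_i>R\}}\,dt>\varepsilon\Big)=0.
\end{equation}
Then there is $(\alpha,\beta)\in\mathcal R_N$ with $J(\alpha,\beta)\le\liminf_nJ(\alpha^n,\beta^n)$.
\end{lemma}
\begin{proof}
We may assume that the costs converge. In this proof constants may also depend on $\sup_n\|\beta^n\|$. Put
\[
U_i^n=\int_0^\cdot\alpha_i^n\,dt,\qquad V_i^n=\int_0^\cdot(\beta_i^n)^2\,dt,\qquad M_i^n=\int_0^\cdot\beta_i^n\,dw_i^n.
\]
The sequence $U^n_i$ is tight in $C[0,T]$ by the $L^2$ bound, and $V_i^n$ is tight by (\ref{ui}). So is $M_i^n$, being a Brownian motion run with the clock $V_i^n$. Identify $W^n$ with its sequence of coordinates. By Skorokhod's theorem we may assume, along a subsequence, that $(W^n,U^n,V^n,M^n)\to(W,U,V,M)$ almost surely in a countable product of copies of $C[0,T]$.

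\emph{The limit is a relaxed control.} For $v\in C[0,T]$ let
\[
\Phi_R(v)=\sup\sum_j\big(v(t_{j+1})-v(t_j)-R^2(t_{j+1}-t_j)\big)^+,
\]
the supremum being over partitions of $[0,T]$. This functional is lower semicontinuous and decreases in $R$, and $\Phi_R(V^n_i)$ is at most the integral in (\ref{ui}). Hence $\Phi_R(V_i)\to0$ almost surely as $R\to\infty$. It follows that the increasing process $V_i$ is absolutely continuous.

The inequality $|U_i(t)-U_i(s)|^2\le(t-s)(V_i(t)-V_i(s))$ passes to the limit, so $U_i$ is absolutely continuous too. The left derivatives define progressive processes $\alpha_i=U_i'$ and $\beta_i=(V_i')^{1/2}$, with $|\alpha_i|\le\beta_i\le N$. By Fatou's lemma, $\|\beta\|^2\le\liminf_n\|\beta^n\|^2$.

A limit in law of continuous local martingales is a local martingale in the filtration generated by the limit processes; see \cite[Section~IX.1]{JS}. Apply this to the coordinates of $W^n$ and $M^n$ and to their compensated products. We find that $W$ is a cylindrical Wiener process, and that the $M_i$ are local martingales orthogonal to $W$ with $\la M_i,M_j\ra=\delta_{ij}V_i$. Adjoin independent Brownian motions $\overline w_i$ and set
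\[
dw_i=\one_{\{\beta_i>0\}}\beta_i^{-1}dM_i+\one_{\{\beta_i=0\}}d\overline w_i.
\]
This gives a basis on which $(\alpha,\beta)\in\mathcal R_N$ and $dM_i=\beta_i\,dw_i$.

\emph{The states converge.} Let $L^n=\sum_i(U_i^n+\kappa_iM_i^n)g_i$, and define $L$ in the same way. If $\Pi_j$ is the projection onto the closed span of $\{e_i:i>j\}$, then
\[
\E\sup_t\Big|\sum_{i>j}(U_i^n+\kappa_iM_i^n)(t)\,g_i\Big|_1^2\le C\|B\Pi_j\|^2_{L(\mathcal O,H_1)}.
\]
The same bound holds for the limit, and the right side tends to $0$ by (iii). Hence $L^n\to L$ in probability in $C([0,T];H_1)$. After an integration by parts, the state equation reads
\[
X^n(t)=\Psi^n(t)+\int_0^tS(t-s)b(X^n)\,ds+\int_0^tS(t-s)\sigma(X^n)\,dW^n,
\]
where $\Psi^n(t)=S(t)x_0+L^n(t)+\int_0^tS(t-s)AL^n(s)\,ds$. The processes $\Psi^n$ converge in probability in $C([0,T];H)$ to the corresponding process $\Psi$.

Let $X^{n,j}$ and $X^{\infty,j}$ be the Picard iterates started from $\Psi^n$ and $\Psi$. They are uniformly bounded in $L^2(\Omega;C([0,T];H))$, and as $j\to\infty$ they converge there to $X^n$ and $X$, uniformly in $n$. Suppose that, for some $j$, $X^{n,j}(t)\to X^{\infty,j}(t)$ in probability for each $t$. By the uniform bound, the convergence also holds in probability in $L^2(0,T;H)$. Stochastic integrals converge in probability when the Wiener processes converge and the integrands converge in probability in $L^2(0,T;L_2(K,H))$; see \cite[Lemma~2.1]{DGT}. So the same property holds for $j+1$. By induction and the uniform convergence, $X^n(t)\to X(t)$ in probability for each $t$.

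By (ii) and (\ref{apriori}), the negative parts of $\ell(X^n)$ and $\phi(X^n(T))$ are uniformly integrable. Fatou's lemma gives $\mathcal K(X)\le\liminf_n\mathcal K(X^n)$.
\end{proof}

For finite $N$ condition (\ref{ui}) is trivial, so $J_N$ is attained. Our aim is to prove (\ref{ui}) for the minimizers, uniformly in $N$.

From now until the end of Theorem~\ref{thm:key}, fix $N\in\mathbb N\cup\{\infty\}$ and a minimizer $(\alpha,\beta)$ in $\mathcal R_N$, assuming one exists if $N=\infty$. Let $X$ be its state and $(Y,Z,z)$ its adjoint triple. Put
\[
\eta_i=\la g_i,Y\ra,\qquad\zeta_i=\la g_i,z_i\ra,
\]
and let $Q$ be the c\`adl\`ag martingale
\[
Q(t)=\E_t\Big[1+\sup_{s\le T}|X(s)|_1^2+\int_0^T\big(|Y|^2+\|Z\|_2^2\big)ds\Big].
\]
Comparison with the zero control and (\ref{coer}) give
\begin{equation}\label{uniform}
\|\beta\|+\|(Y,Z,z)\|+\E\,Q(T)\le C.
\end{equation}
None of the constants below depends on $N$ or on the minimizer.

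\begin{lemma}\label{lem:exp}
Let $X'$ be the mild solution of (\ref{rel}) with the term $f\,dt+\Gamma\,dW+\sum_i\gamma_i\,dw_i$ added, and put $\Delta=X'-X$. Then $\sup_t\E|\Delta(t)|^2\le C\|(f,\Gamma,\gamma)\|^2$, and
\[
\mathcal K(X')-\mathcal K(X)=\E\int_0^T\Big(\la Y,f\ra+\la Z,\Gamma\ra_2+\sum_i\la z_i,\gamma_i\ra\Big)dt+\mathrm{Rem},
\]
where
\begin{equation}\label{rem}
|\mathrm{Rem}|\le C\,\E\Big[|\Delta(T)|^2+\int_0^T\Big(|\Delta|^2+(|Y|+\|Z\|_2)\,|\Delta|\min(1,|\Delta|)\Big)dt\Big].
\end{equation}
In particular $\mathrm{Rem}=o(\|(f,\Gamma,\gamma)\|)$.
\end{lemma}
\begin{proof}
The first bound follows from Gronwall's inequality. The process $\Delta$ solves (\ref{lin}) with $f$ and $\Gamma$ increased by the first-order Taylor remainders of $b$ and $\sigma$. By (i) these remainders are at most $C|\Delta|\min(1,|\Delta|)$. By (ii) the Taylor remainders of $\ell$ and $\phi$ are at most $C|\Delta|^2$. Thus (\ref{dual}) gives (\ref{rem}).

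For the last assertion, apply the Cauchy--Schwarz inequality to the last term of (\ref{rem}). The factor $\|(|Y|+\|Z\|_2)\min(1,|\Delta|)\|$ tends to $0$ by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:occ}
We have $|Y|\le CQ^{1/2}$ a.e. For every $i\in I$ and $\delta>0$,
\begin{equation}\label{occ}
\E\int_0^T\one_{\{|\eta_i|\le\delta\}}\,\zeta_i^2\,dt\le C\delta.
\end{equation}
\end{lemma}
\begin{proof}
For $f\in L^2_\F(0,T;H)$, the process $p(t)=\int_0^tS(t-s)f(s)\,ds$ solves (\ref{lin}) with the data $(f-b_x(X)p,\,-\sigma_x(X)p,\,0)$. Since $f$ is arbitrary, (\ref{dual}) gives, for almost every $t$,
\begin{multline*}
Y(t)=\E_t\Big[S^*(T-t)\nabla\phi(X(T))\\
+\int_t^TS^*(s-t)\big(\nabla\ell(X)+b_x(X)^*Y+\sigma_x(X)^*Z\big)ds\Big].
\end{multline*}
This proves the first assertion.

Next let $u,v\in L^2_\F(0,T;\R)$ and $\chi=\int_0^\cdot u\,dt+\int_0^\cdot v\,dw_i$. Since $g_i\in\mathcal D(A)$, the process $p=\chi g_i$ solves (\ref{lin}) with
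\[
f=ug_i-\chi\,(Ag_i+b_x(X)g_i),\qquad\Gamma=-\chi\,\sigma_x(X)g_i,\qquad\gamma_j=\delta_{ij}\,vg_i.
\]
Put $\varphi=\ell_x(X)g_i+\la Y,Ag_i+b_x(X)g_i\ra+\la Z,\sigma_x(X)g_i\ra_2$. Then $\|\varphi\|\le C$, and (\ref{dual}) becomes
\begin{equation}\label{dual2}
\E\int_0^T(u\eta_i+v\zeta_i)\,dt=\E\Big[\chi(T)\,\phi_x(X(T))g_i+\int_0^T\chi\varphi\,dt\Big].
\end{equation}
Define the square integrable c\`adl\`ag martingale $\mu$ and the semimartingale $\overline\eta$ by
\[
\mu(t)=\E_t\Big[\phi_x(X(T))g_i+\int_0^T\varphi\,ds\Big],\qquad\overline\eta(t)=\mu(t)-\int_0^t\varphi\,ds.
\]
By integration by parts, the right side of (\ref{dual2}) equals $\E\int_0^Tu\overline\eta\,dt+\E\int_0^Tv\,d\la\mu,w_i\ra$. Hence $\eta_i=\overline\eta$ a.e.\ and $d\la\mu,w_i\ra=\zeta_i\,dt$. The Kunita--Watanabe inequality gives $\zeta_i^2\,dt\le d\la\mu^c\ra$, where $\mu^c$ is the continuous martingale part of $\mu$.

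Apply It\^o's formula to $\psi(\overline\eta)$, where $\psi(x)=(\delta^2+x^2)^{1/2}$. The jump corrections are nonnegative by convexity, and $|\psi'|\le1$. Therefore
\[
\frac12\,\E\int_0^T\psi''(\overline\eta)\,d\la\mu^c\ra\le\E|\overline\eta(T)-\overline\eta(0)|+\E\int_0^T|\varphi|\,dt\le C.
\]
Since $\psi''\ge2^{-3/2}\delta^{-1}$ on $[-\delta,\delta]$, this proves (\ref{occ}).
\end{proof}

The next three lemmas use optimality. They come from varying the control, the noise and the clock, in that order.

\begin{lemma}\label{lem:first}
For every $i\in I$ we have, a.e.,
\begin{equation}\label{first}
\alpha_i\eta_i=-\beta_i|\eta_i|,\qquad2\beta_i^2+\alpha_i\eta_i+\kappa_i\beta_i\zeta_i\le0.
\end{equation}
Consequently, a.e.,
\begin{equation}\label{first2}
2\beta_i\le|\eta_i|+|\kappa_i\zeta_i|\qquad\text{and}\qquad|\alpha_i|=\beta_i.
\end{equation}
\end{lemma}
\begin{proof}
The elements of $\mathcal R_N$ on the given basis form a convex set. Let $(\alpha',\beta')$ be one of them that differs from $(\alpha,\beta)$ only in coordinate $i$. By Lemma~\ref{lem:exp} and optimality,
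\[
\E\int_0^T\big(\eta_i(\alpha_i'-\alpha_i)+(2\beta_i+\kappa_i\zeta_i)(\beta_i'-\beta_i)\big)dt\ge0.
\]
On an arbitrary progressive set, replace $(\alpha_i,\beta_i)$ first by $(-\beta_i\,\mathrm{sgn}\,\eta_i,\beta_i)$ and then by $(0,0)$. Together with $|\alpha_i|\le\beta_i$, this gives (\ref{first}). The inequality in (\ref{first2}) follows on dividing by $\beta_i$ where $\beta_i>0$.

Where $\eta_i\ne0$, the first relation in (\ref{first}) gives $|\alpha_i|=\beta_i$. Letting $\delta\to0$ in (\ref{occ}) shows that $\zeta_i=0$ a.e.\ on $\{\eta_i=0\}$. On that set we therefore have $\beta_i=0=\alpha_i$.
\end{proof}

\begin{lemma}\label{lem:flip}
We have $\la Z,\sigma(X)\ra_2\le C(1+|X|)^2Q^{1/2}$ a.e.
\end{lemma}
\begin{proof}
Fix $0\le t<t+h\le T$, $\Lambda\in\F_t$ and an integer $R\ge1$. Put
\[
\iota(s)=\one_\Lambda\,\one_{(t,t+h]}(s)\,\one_{\{|X(s)|\le R\}}.
\]
Replace $W$ by $\int(1-2\iota)\,dW$, and keep the filtration, the $w_i$ and $(\alpha,\beta)$. By L\'evy's theorem this is another element of $\mathcal R_N$. Its state $X'$ is as in Lemma~\ref{lem:exp}, with $f=0$, $\gamma=0$ and $\Gamma=-2\iota\,\sigma(X')$.

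The difference $\Delta=X'-X$ vanishes up to time $t$ and solves
\begin{multline*}
d\Delta=\big(A\Delta+b(X+\Delta)-b(X)\big)ds\\
+\big((1-2\iota)(\sigma(X+\Delta)-\sigma(X))-2\iota\,\sigma(X)\big)dW.
\end{multline*}
We have $\|\iota\,\sigma(X)\|_2\le CR\,\one_\Lambda\one_{(t,t+h]}$. The conditional Burkholder and Gronwall inequalities give
\[
\E_t|\Delta(s)|^4\le CR^4h^2\,\one_\Lambda,\qquad t\le s\le T.
\]
By the conditional Cauchy--Schwarz inequality, both $|\mathrm{Rem}|$ and $\E\int_t^{t+h}\|Z\|_2|\Delta|\,ds$ are then at most $CR^2h\,\E[\one_\Lambda Q(t)^{1/2}]$. Since $\mathcal K(X')\ge\mathcal K(X)$, Lemma~\ref{lem:exp} yields
\[
\frac1h\,\E\Big[\one_\Lambda\int_t^{t+h}\Theta_R(s)\,ds\Big]\le CR^2\,\E\big[\one_\Lambda Q(t)^{1/2}\big],\qquad\Theta_R=\one_{\{|X|\le R\}}\la Z,\sigma(X)\ra_2.
\]
Let $h\to0$ at a Lebesgue point $t$ of $\Theta_R\in L^1(0,T;L^1(\Omega))$. As $\Lambda$ is arbitrary, $\Theta_R(t)\le CR^2Q(t)^{1/2}$ almost surely. This holds for every integer $R\ge1$, and the lemma follows.
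\end{proof}

Define the \emph{energy}
\begin{equation}\label{energy}
\mathcal E=|\beta|^2+\ell(X)+\la Y,AX+b(X)+B\alpha\ra+\frac12\la Z,\sigma(X)\ra_2+\frac12\sum_i\kappa_i\beta_i\zeta_i.
\end{equation}
In contrast with the Hamiltonian of the maximum principle, the noise terms carry the factor $\frac12$, which comes from Brownian scaling. By (\ref{uniform}), $\E\int_0^T|\mathcal E|\,dt\le C$.

\begin{lemma}\label{lem:energy}
The c\`adl\`ag process $\overline{\mathcal E}(t)=(T-t)^{-1}\E_t\int_t^T\mathcal E(s)\,ds$ is a martingale on $[0,T)$, and $\mathcal E=\overline{\mathcal E}$ a.e.
\end{lemma}
\begin{proof}
Fix $t_0\in[0,T)$ and $\Lambda\in\F_{t_0}$. Let $r$ be a bounded Borel function that vanishes on $[0,t_0]$ and satisfies $\int_0^Tr\,ds=0$. For small $\varepsilon$ of either sign put
\[
\rho(s)=1+\varepsilon\,\one_\Lambda r(s),\qquad\theta(s)=\int_0^s\rho(u)\,du,\qquad\tau=\theta^{-1}.
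\]
Then $\theta(T)=T$, and each $\tau(t)$ is a stopping time. The filtration $(\F_{\tau(t)})$ and the processes $\int_0^{\tau(t)}\sqrt\rho\,dW$ and $\int_0^{\tau(t)}\sqrt\rho\,dw_i$ form a basis. On it, $(\alpha\circ\tau,\beta\circ\tau)$ belongs to $\mathcal R_N$. Let $\widetilde X$ be its state, and put $X^\varepsilon=\widetilde X\circ\theta$.

The process $X^\varepsilon$ is $(\F_s)$-adapted. By Theorem~\ref{wp} and a change of variables, $\E\sup_s|X^\varepsilon(s)|_1^2\le C$ and
\[
dX^\varepsilon=\rho\big(AX^\varepsilon+b(X^\varepsilon)+B\alpha\big)ds+\sqrt\rho\,\Big(\sigma(X^\varepsilon)\,dW+\sum_i\kappa_i\beta_ig_i\,dw_i\Big).
\]
The cost of the new control is
\[
J^\varepsilon=\|\beta\|^2+\mathcal K(X^\varepsilon)+\E\int_0^T(\rho-1)\big(|\beta|^2+\ell(X^\varepsilon)\big)ds.
\]
Apply Lemma~\ref{lem:exp} with
\begin{gather*}
f=(\rho-1)\big(AX^\varepsilon+b(X^\varepsilon)+B\alpha\big),\\
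\Gamma=(\sqrt\rho-1)\,\sigma(X^\varepsilon),\qquad\gamma_i=(\sqrt\rho-1)\,\kappa_i\beta_ig_i.
\end{gather*}
This triple has norm $O(\varepsilon)$, so $X^\varepsilon\to X$ in $L^2_\F(0,T;H)$. The family $AX^\varepsilon$ is bounded in that space and $A$ is closed, so $AX^\varepsilon\to AX$ weakly. Since $\sqrt\rho-1=\frac\varepsilon2\one_\Lambda r+O(\varepsilon^2)$, we obtain
\[
J^\varepsilon=J(\alpha,\beta)+\varepsilon\int_0^Tr(s)\,\E[\one_\Lambda\mathcal E(s)]\,ds+o(\varepsilon).
\]
By optimality the integral vanishes. As $r$ is arbitrary, $s\mapsto\E[\one_\Lambda\mathcal E(s)]$ is almost everywhere constant on $(t_0,T)$.

Averaging over $(t,T)$ shows that this constant equals $\E[\one_\Lambda\overline{\mathcal E}(t)]$ for every $t\in[t_0,T)$. This is the martingale property. Averaging over $(t_0,t_0+h)$ gives $\overline{\mathcal E}(t_0)=h^{-1}\E_{t_0}\int_{t_0}^{t_0+h}\mathcal E\,ds$. For almost every $t_0$, the right side tends to $\mathcal E(t_0)$ in $L^1(\Omega)$ as $h\to0$.
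\end{proof}

We now combine these lemmas into the central estimate.
\begin{theorem}\label{thm:key}
There is a random variable $\Xi$ such that
\begin{equation}\label{key1}
\sum_i\beta_i|\eta_i|\le\Xi\quad\text{a.e.},\qquad\PP(\Xi>\lambda)\le C\lambda^{-1/2}\quad(\lambda\ge1).
\end{equation}
For all $i\in I$, $\lambda\ge1$ and $R\ge\sqrt\lambda$,
\begin{equation}\label{key2}
\E\Big[\one_{\{\Xi\le\lambda\}}\int_0^T\beta_i^2\,\one_{\{\beta_i>R\}}\,dt\Big]\le\frac{C\lambda}R.
\end{equation}
\end{theorem}
\begin{proof}
By (\ref{first}), the terms of (\ref{energy}) that involve input $i$ satisfy
\[
\beta_i^2+\alpha_i\eta_i+\tfrac12\kappa_i\beta_i\zeta_i=\tfrac12\big(2\beta_i^2+\alpha_i\eta_i+\kappa_i\beta_i\zeta_i\big)+\tfrac12\alpha_i\eta_i\le-\tfrac12\beta_i|\eta_i|.
\]
The remaining terms are bounded above by means of Lemmas~\ref{lem:occ} and~\ref{lem:flip}. With Lemma~\ref{lem:energy}, this gives
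\begin{equation}\label{upper}
\overline{\mathcal E}+\frac12\sum_i\beta_i|\eta_i|\le G:=C(1+|X|_1)^2Q^{1/2}\qquad\text{a.e.}
\end{equation}
So the first part of (\ref{key1}) holds with $\Xi=2\sup_{t<T}(G(t)-\overline{\mathcal E}(t))$.

We estimate the tail of $\Xi$. By (\ref{uniform}) and Doob's inequality for $Q$, we have $\PP(\sup G>\lambda)\le C\lambda^{-1/2}$. By (\ref{upper}) and right continuity, almost surely $\overline{\mathcal E}(t)\le G(t)$ for all $t<T$. Let $L\ge1+|x_0|_1$, and let $\tau$ be the first time at which $|X|_1\ge L$, with $\tau=T$ if there is none. For $t<T$, optional stopping gives
\[
\E|\overline{\mathcal E}(t\wedge\tau)|=2\,\E\,\overline{\mathcal E}(t\wedge\tau)^+-\E\,\overline{\mathcal E}(0)\le2\,\E\,G(t\wedge\tau)+C\le CL^2.
\]
Doob's inequality and (\ref{uniform}) now yield
\[
\PP\Big(\sup_{t<T}|\overline{\mathcal E}(t)|>\lambda\Big)\le\frac{CL^2}\lambda+\frac C{L^2}.
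\]
The choice $L=(1+|x_0|_1)\lambda^{1/4}$ completes the proof of (\ref{key1}).

On the set where $\Xi\le\lambda$ and $\beta_i>R$ we have, a.e., $|\eta_i|\le\lambda/R\le R<\beta_i$. There (\ref{first2}) gives $\beta_i\le|\kappa_i\zeta_i|$. Thus the left side of (\ref{key2}) is at most
\[
\kappa_i^2\,\E\int_0^T\one_{\{|\eta_i|\le\lambda/R\}}\,\zeta_i^2\,dt,
\]
and (\ref{key2}) follows from (\ref{occ}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For each finite $N$ choose a minimizer $(\alpha^N,\beta^N)$ in $\mathcal R_N$. By Theorem~\ref{thm:key}, for $\lambda\ge1$ and $R\ge\sqrt\lambda$,
\[
\sup_N\PP\Big(\int_0^T(\beta^N_i)^2\one_{\{\beta_i^N>R\}}\,dt>\varepsilon\Big)\le\frac C{\sqrt\lambda}+\frac{C\lambda}{\varepsilon R}.
\]
Letting $R\to\infty$ and then $\lambda\to\infty$ gives (\ref{ui}). Lemma~\ref{lem:closure}, applied in $\mathcal R_\infty$, yields a relaxed control with cost $\lim_NJ_N=J_\infty$. By Lemma~\ref{lem:first} with $N=\infty$, it satisfies $|\alpha_i|=\beta_i$ for all $i$. It therefore gives a weak control with cost $J_\infty$. This control is optimal, since every weak control gives a relaxed one with the same cost.

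The equality $J^*=J_\infty$ follows by a standard randomization. Clearly $J^*\ge J_\infty$. For the converse, by continuity of the cost it suffices to consider a weak control $\nu=\sum_jv_j\one_{(t_j,t_{j+1}]}$ with finitely many bounded $\F_{t_j}$-measurable values $v_j$. Write $\mathbf W=(W,(w_i))$. The increments of $\mathbf W$ after $t_j$ are independent of $(\mathbf W(\cdot\wedge t_j),v_0,\dots,v_j)$. Represent the successive conditional laws of the $v_j$ by independent uniform variables $u_0,u_1,\dots$, independent of $\mathbf W$; see \cite[Lemma~3.22]{Ka}. We obtain bounded Borel maps $F_j$ such that the variables $F_j(\mathbf W(\cdot\wedge t_j),u_0,\dots,u_j)$ have, jointly with $\mathbf W$, the same law as the $v_j$. The cost depends only on this joint law. By Fubini's theorem, some fixed value of $(u_j)$ gives a strong control with cost at most $J(\nu)$. This proves (a).

For (b), an optimal weak control gives a minimizer in $\mathcal R_\infty$ with $\beta_i=|\nu_i|$ and the same $Y$. So (\ref{product}) follows from (\ref{key1}). Let $2\le q<3$, $\lambda\ge1$ and $R_j=2^j\sqrt\lambda$. By (\ref{key2}),
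\[
\E\Big[\one_{\{\Xi\le\lambda\}}\int_0^T|\nu_i|^q\,dt\Big]\le TR_0^q+\sum_{j\ge0}R_{j+1}^{q-2}\,\frac{C\lambda}{R_j}<\infty.
\]
Since $\Xi$ is almost surely finite, (\ref{Lq}) follows for these $q$, and hence for all $0<q<3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{converse}]
Using $\sqrt{c_i}\,\nu_i$ as the $i$th control divides $g_i$ and $d_i$ by the same number. So (a) implies (b) by Theorem~\ref{main}.

Suppose that (a) fails, say $d_1\notin\R g_1$. Choose $e\in\R^n$ with $\la e,g_1\ra=0$ and $\la e,d_1\ra=1$. Write each point as $x=x_0+yd_1+x'$ with $y\in\R$ and $x'\in e^\perp$. Note that $g_1\in e^\perp$.

\emph{The costs.} Let $\theta:e^\perp\to[0,1]$ be smooth, equal to $0$ near the origin and equal to $1$ outside a bounded set. Let $\vartheta:\R\to[0,\infty)$ be smooth and even, equal to $0$ near the origin and to $1$ outside a bounded set, and such that $\int_\R(\vartheta^6-1)\,dy=0$. There is then $F\in C_c^\infty(\R)$ with $1+F''/2=\vartheta^6$. Define
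\[
\phi(x)=F(y)\big(1-\theta(x')^6\big),\qquad P_i=\phi_x\,g_i,\qquad a_i=c_i+\tfrac12\phi_{xx}(d_i,d_i).
\]
Take $c_1=1$, and for $i\ge2$ take $c_i$ so large that $a_i\ge1$. For the first input,
\[
a_1=\theta^6+(1-\theta^6)\vartheta^6,\qquad P_1=-6F\,\theta^5\,\partial_{g_1}\theta.
\]
Thus $a_1\ge0$, $a_1$ vanishes near $x_0$, and $P_1=0$ wherever $a_1=0$.

Put $\ell_i=P_i^2/(4a_i)$, with $\ell_1=0$ where $a_1=0$. The function $(s,t)\mapsto s^{10}/(s^6+(1-s^6)t^6)$ is smooth on $[0,1]\times[0,\infty)$ away from the origin. Near the origin its derivatives of order $j$ are $O((|s|+|t|)^{4-j})$. Hence $\ell_1\in C_c^2(\R^n)$. Since $\theta^6\le a_1$, we also have $\ell_1\le Ca_1^{2/3}$. Choose $\chi\in C_c^\infty(\R^n)$ supported in $\{a_1=0\}$, with $\chi(x_0)=1$, and set
\[
\ell=\chi^2+\sum_i\ell_i-\phi_x\,(Ax+b)-\tfrac12\,\mathrm{tr}(\sigma^*\phi_{xx}\sigma).
\]
Then $\ell$ and $\phi$ have compact support and satisfy (ii).

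\emph{The infimum is not attained.} For every weak control, It\^o's formula gives
\begin{equation}\label{calib}
J(\nu)=\phi(x_0)+\E\int_0^T\Big(\chi(X)^2+\sum_i\big(a_i(X)\nu_i^2+P_i(X)\nu_i+\ell_i(X)\big)\Big)dt.
\end{equation}
Each term of the sum is nonnegative. Since $X$ is continuous and $\chi(x_0)=1$, it follows that $J(\nu)>\phi(x_0)$.

On the other hand, for $j\ge1$ use the smooth compactly supported feedback
\[
\nu_1=j\chi-\frac{P_1}{2(a_1+1/j)},\qquad\nu_i=-\frac{P_i}{2a_i}\quad(i\ge2).
\]
The terms with $i\ge2$ in (\ref{calib}) vanish. The term with $i=1$ equals $\ell_1(1+ja_1)^{-2}$, which is at most $Cj^{-2/3}$. In particular the costs are bounded in $j$. As $\ell$ and $\phi$ are bounded, so is $\E\int_0^T\nu_1^2\,dt$. Finally $P_1=0$ on the support of $\chi$, so $\chi^2\le j^{-2}\nu_1^2$. Hence
\[
J(\nu)\le\phi(x_0)+Cj^{-2}+Cj^{-2/3}.
\]
The infimum is therefore $\phi(x_0)$, and no weak control attains it.
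\end{proof}

\end{document}
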